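# Splitting Iterations for Indefinite Saddle Point Problems: ADMM Can Converge to a Maximizer

Claude

*Autonomous unpublished manuscript*

**Abstract**

By the Ostrowski–Reich theorem, Gauss–Seidel minimization of a nondegenerate quadratic converges from every initial point only if the limit is a minimizer. We show that a multiplier update destroys this property. Consider an equality constrained quadratic program whose reduced Hessian is nonsingular and has $\nu$ negative eigenvalues. The alternating direction method of multipliers (ADMM), with strongly convex subproblems, converges for some choice of coordinates, blocks and parameters if and only if $\nu$ is even. With the unit step, it can converge from every initial point to the maximizer, using two nonseparable blocks or three separable ones. Beyond quadratics, every $C^2$ Morse function of an even number of variables with uniformly small Hessian has a two-block formulation on which ADMM, from almost every initial point, escapes to infinity or converges to a local maximizer. Finally, for descent splittings we give an explicit inequality under which the iteration has exactly $\nu$ unstable eigenvalues. Its constant is best possible for every multiplier step in $(0,1]$.

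**Keywords.** Saddle point problem, indefinite quadratic program, splitting, ADMM, Ostrowski–Reich theorem, strict saddle.

## 1 Introduction

We begin with the quadratic program

$$\min\ f(x):=\tfrac12x^TAx-b^Tx\quad\text{s.t.}\quad Bx=c,\tag{1}$$

where $A\in\mathbb R^{n\times n}$ is symmetric and $B\in\mathbb R^{m\times n}$ has rank $m$, with $1\le m<n$. Its stationary points solve a saddle point system; see [2] for background. Let the columns of $Z$ be a basis of $\ker B$. The *index* $\nu$ of (1) is the number of negative eigenvalues of the reduced Hessian $Z^TAZ$. If this matrix is nonsingular, there is exactly one stationary point. It is the minimizer when $\nu=0$ and the maximizer when $\nu=n-m$.

With penalty parameter $1/\alpha>0$, the scaled augmented Lagrangian is

$$\mathcal L(x,y)=\alpha f(x)-y^T(Bx-c)+\tfrac12\|Bx-c\|^2 .$$

An iteration of ADMM [3, 4] minimizes $\mathcal L$ over the blocks of $x$ in turn, and then replaces $y$ by $y-\tau(Bx-c)$, where $\tau>0$. Zhang [1] placed ADMM in a large class of splitting iterations. He proved that the whole class converges for small $\tau$ when $\mathcal L$ is strongly convex in $x$, which forces $\nu=0$.

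We study the converse: *if such an iteration converges, has it found a minimizer?* It has not, in general. Take $\alpha=\tau=1$, $b=0$, $c=0$, three scalar blocks, and

$$A=\begin{pmatrix}-3&10&0\\10&56&10\\0&10&-3\end{pmatrix},\qquad B=\begin{pmatrix}2&5&2\end{pmatrix}.\tag{2}$$

In the basis $(1,0,-1)$, $(5,-4,5)$ of $\ker B$, the reduced Hessian is $\operatorname{diag}(-6,-54)$. Hence $x=0$ is the unique global maximizer. The three subproblems are strongly convex, and ADMM reads

$$\begin{aligned}x_1^+&=2y-20x_2-4x_3,& 81x_2^+&=5y-20x_1^+-20x_3,\\ x_3^+&=2y-4x_1^+-20x_2^+,& y^+&=y-2x_1^+-5x_2^+-2x_3^+ .\end{aligned}$$

One orbit of $(x_1,x_2,x_3,y)$ is

$$(0,0,0,81)\to(162,-35,214,-496)\to(-1148,200,-400,1600)\to(800,0,0,0)\to0 .$$

This is a Jordan chain of length four in $\mathbb R^4$. So ADMM reaches the maximizer within four iterations from every initial point.

The rest of the paper determines which stationary points can be reached in this way, extends the effect to nonquadratic objectives, and gives a sharp condition that excludes it.

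### 1.1 Notation

We write $\rho(M)$ for the spectral radius of $M$, and $M\succ0$ if $M$ is symmetric positive definite. A matrix is *Hurwitz* if all its eigenvalues have negative real part. Norms are Euclidean or spectral, $u^*$ is the conjugate transpose of $u$, $e_i$ is a coordinate vector, and $\mathbf 1$ is a vector of ones. A superscript $+$ marks the next iterate. A $C^2$ function is *Morse* if its Hessian is nonsingular at every critical point.

## 2 The Class of Stationary Iterative Methods

### 2.1 Descent splittings of the (1,1)-block

As in [1], we split the Hessian of $\mathcal L$ as

$$H:=\alpha A+B^TB=L-R,\qquad L\text{ nonsingular},$$

but we allow $H$ to be indefinite. We call $(L,R)$ a *descent splitting* if

$$D:=L+L^T-H=H+R+R^T\succ0 .$$

In a block Gauss–Seidel splitting, $L$ is the block lower triangle of $H$ and $D$ is its block diagonal. This is a descent splitting exactly when all ADMM subproblems are strongly convex, and then $\det L>0$. *Throughout, the term ADMM includes the requirement that the subproblems be strongly convex.*

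The following is the Ostrowski–Reich theorem, in the general form due to Householder and John; see [5, 6, 7].

**Proposition 1.** *For a descent splitting of a nonsingular symmetric $H$, one has $\rho(L^{-1}R)<1$ if and only if $H\succ0$.*

### 2.2 The iterations

The iteration of [1] is

$$x^{k+1}=L^{-1}\big(Rx^k+B^T(y^k+c)+\alpha b\big),\qquad y^{k+1}=y^k-\tau(Bx^{k+1}-c).\tag{3}$$

Gauss–Seidel splittings give ADMM. The primal step $\Delta=x^{k+1}-x^k$ changes $\mathcal L(\cdot,y^k)$ by $-\frac12\Delta^TD\Delta$, which explains the word descent. The iteration matrix is

$$M=I-\mathcal N^{-1}\mathcal K,\qquad \mathcal K=\begin{pmatrix}H&-B^T\\-B&0\end{pmatrix},\qquad\mathcal N=\begin{pmatrix}L&0\\-B&-\tau^{-1}I\end{pmatrix}.\tag{4}$$

We say that (3) *converges* if $\rho(M)<1$. The iterates then tend to the stationary pair from every initial point, Q-linearly in a suitable norm. Since $M$ does not involve $b$ and $c$, we set them to zero.

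### 2.3 Earlier results

ADMM converges for two blocks with convex quadratic coupling and $\tau=1$ [8], and it can diverge for three blocks [9]. For nonconvex problems, sufficiently large penalties lead to stationary points under structural assumptions [10, 11].

Gradient and coordinate descent avoid strict saddles from almost every initial point [12]. Hong, Lee and Razaviyayn [13] proved results of this kind for a gradient primal-dual method and a gradient ADMM, and Li, Zhu and Li [14] did so for Bregman ADMM. Their arguments reduce the eigenvalue problem to a family of symmetric matrices. In our setting that argument gives the following statement, whose short proof is recalled in Section 4.

**Proposition 2.** *Let $\nu>0$. If $L\succ0$, or if (3) is two-block ADMM with block diagonal $A$, then $M$ has a real eigenvalue greater than one.*

Gradient descent-ascent can have spurious attractors in general min-max problems [15]. Proposition 2 excludes these for gradient steps on $\mathcal L$. We know of no earlier example in which exact ADMM with strongly convex subproblems has an attracting stationary point of positive index.

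## 3 Convergence and the Index

Our assumption on (1) is:

**A1.** The reduced Hessian $Z^TAZ$ is nonsingular.

The first theorem applies to every such program.

**Theorem 1.** *Let A1 hold.*

*(a) For every $\tau\in(0,2)$ and all sufficiently small $\alpha>0$, there is a descent splitting for which (3) converges, whatever the index.*

*(b) For any $\alpha,\tau>0$ and any splitting with $(-1)^\nu\det L<0$, the matrix $M$ has a real eigenvalue greater than one. In particular, if $\nu$ is odd, ADMM does not converge in any coordinates or with any blocks.*

*(c) If $\nu$ is even, there are $\alpha_0>0$ and $\eta>0$, with $\eta$ depending only on $\nu$, such that the following holds. For each $\alpha\in(0,\alpha_0)$ and $\tau\in(0,\eta)$, there is a basis of $\mathbb R^n$ in which ADMM with $n$ scalar blocks converges.*

Thus a single constraint removes the "only if" part of Proposition 1, and for ADMM only a parity restriction survives. This resembles the Thomson–Tait rule in mechanics, by which gyroscopic forces can stabilize an equilibrium only if its degree of instability is even; see [16].

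Separability does not restore the property once there are three blocks.

**Theorem 2.** *For all sufficiently small $\varepsilon>0$, ADMM with $\alpha=\tau=1$ and blocks $x_1$, $(x_2,t_2)$, $(x_3,t_3)$ converges from every initial point to the unique maximizer of the separable program*

$$\min\ \tfrac9{10}(x_2t_2+x_3t_3)-\tfrac\varepsilon2(x_1^2+x_2^2+x_3^2)\quad\text{s.t.}\quad x_1+x_2+x_3=0,\ \ t_2=0,\ \ t_3=0 .$$

Next we leave quadratics. Let $h:\mathbb R^{2\ell}\to\mathbb R$, and let $J$ rotate each of the $\ell$ coordinate pairs by a right angle. The problem

$$\min_{u,v,t\in\mathbb R^{2\ell}}\ h(u)+u^T\big(t+\tfrac12Jv\big)+5\|t\|^2\quad\text{s.t.}\quad u-v=0,\ \ t=0\tag{5}$$

is equivalent to minimizing $h$, because the added terms vanish on the feasible set.

**Theorem 3.** *There is an absolute constant $\varepsilon_0>0$ with the following property. Let $h$ be a $C^2$ Morse function with $\|\nabla^2h\|\le\varepsilon_0$ everywhere. Apply ADMM to (5) with $\alpha=\tau=1$ and the two blocks $u$ and $(v,t)$. Then, for Lebesgue almost every initial point, either $\|u^k\|\to\infty$ or $u^k$ converges R-linearly to a strict local maximizer of $h$. The first alternative does not occur if $h$ is periodic in every coordinate or has bounded superlevel sets.*

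For example, let $h(u)=\varepsilon_0\sum_j\cos u_j$. All its local minimizers are global, and every other critical point has a direction of negative curvature. On this problem ADMM converges to a global *maximizer* from almost every initial point.

The last theorem recovers the Ostrowski–Reich property under an explicit condition. For a descent splitting, a step $\tau\in(0,2)$ and any matrix $W$ with $WB^T=I$, put

$$\Theta:=\sqrt{2\tau}\left(\frac{\alpha\|WAD^{-1/2}\|}{\min\{\tau,2-\tau\}}+\frac{2\|WRD^{-1/2}\|}{2-\tau}\right).\tag{6}$$

**Theorem 4.** *(a) Let A1 hold, let $(L,R)$ be a descent splitting, and let $\tau\in(0,2)$. If $\Theta<1$, then $M$ has no eigenvalue on the unit circle and exactly $\nu$ outside it, counted with multiplicity. In particular, (3) converges if and only if the stationary point is a minimizer.*

*(b) For every $\tau\in(0,1]$ and $\theta>1$, there is a program satisfying A1, with $n=4$ and $m=2$, on which two-block ADMM with $\alpha=1$ has $\Theta<\theta$ for some $W$ and converges to the maximizer.*

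For ADMM, the condition $\Theta<1$ simplifies in two cases.

- If the last column block of $B$ has full row rank, we may take $W$ supported on that block. Then $WR=0$, and for $\tau\le1$ the condition is $2\alpha^2\|WAD^{-1/2}\|^2<\tau$.
- If all column blocks of $B$ have full column rank, then $R$ and $D^{-1}$ stay bounded as $\alpha A\to0$. The condition then holds when $\tau\le\delta$ and $\alpha\|A\|\le\delta\sqrt\tau$, for some $\delta>0$ depending only on $B$ and the partition.

Bounding multiplier changes through a left inverse of $B^T$ is a familiar device in nonconvex ADMM [10, 11]. What is added here is the exact eigenvalue count and the sharpness of the constant.

## 4 Technical Results and Proofs

For $\zeta\in\mathbb C$ and $\vartheta\in[0,1]$, write $s=1-\zeta$, $\pi=s+\tau\zeta$, and

$$P_\vartheta(\zeta)=\begin{pmatrix}\alpha A+sR&\pi B^T\\-B&\vartheta sI\end{pmatrix}.$$

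**Lemma 1.** *If $Z$ has orthonormal columns, then*

$$\det P_1(\zeta)=\det L\,\det(I-\zeta M),\tag{7}$$

$$\det P_0(\zeta)=\pi^m\det(BB^T)\det\big(Z^T(\alpha A+sR)Z\big).\tag{8}$$

*Proof.* By (4), $I-\zeta M=\mathcal N^{-1}(s\mathcal N+\zeta\mathcal K)$. For $s\ne0$, taking Schur complements shows that both sides of (7) equal

$$s^m\det N(\zeta),\qquad N(\zeta):=L-\zeta R+\frac{\tau\zeta}{s}B^TB .\tag{9}$$

Continuity covers $s=0$. For (8), use an orthonormal basis that begins with the columns of $Z$. Then $B=(0,B_1)$ with $B_1$ square, and the formula follows by expanding along the last $m$ rows and columns. $\square$

*Proof of Proposition 2.* Let $0<\zeta<1$ and $k=\tau\zeta/s$. If $L\succ0$, then $N(\zeta)$ is symmetric. In the separable two-block case, its off-diagonal blocks are $(\zeta+k)B_1^TB_2$ and $(1+k)B_2^TB_1$. A diagonal similarity replaces both scalar factors by their geometric mean.

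In either case we obtain a continuous symmetric family that is positive definite near $\zeta=0$. Near $\zeta=1$ it equals $H+kB^TB+O(s)$, whose quadratic form is negative at some vector in $\ker B$. The family is therefore singular at some $\zeta\in(0,1)$, and $1/\zeta$ is an eigenvalue of $M$. $\square$

The next lemma is the standard inertia form of Proposition 1.

**Lemma 2.** *Let $H_0$ be symmetric and nonsingular, and let $H_0+R_0+R_0^T\succ0$. Then $\det(H_0+(1-\zeta)R_0)$ has no zero on the unit circle. Its number of zeros in the open unit disc is the number of negative eigenvalues of $H_0$.*

*Proof.* On the circle, $\operatorname{Re}s=|s|^2/2$. If $(H_0+sR_0)u=0$ with $u\neq0$, then $s\ne0$. Multiplying by $\bar su^*$ and taking real parts gives $u^*(H_0+R_0+R_0^T)u=0$, a contradiction.

The admissible matrices $R_0$ form a convex set, so by the argument principle the count does not depend on $R_0$. For $R_0=rI$ with $r>\|H_0\|$, the zeros are $1+\lambda/r$, where $\lambda$ runs over the eigenvalues of $H_0$. $\square$

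**Lemma 3.** *Under A1, for all small $\alpha>0$ there is an $H$-orthogonal basis $a_1,\dots,a_m,z_1,\dots,z_{n-m}$ of $\mathbb R^n$ such that:*

- *$Bz_i=0$, and $z_i^THz_i$ equals $-1$ for $i\le\nu$ and $1$ for $i>\nu$;*
- *$a_j^THa_j=1$, the vectors $Ba_j$ are mutually orthogonal, and $\sigma_j:=\|Ba_j\|^2\to1$ as $\alpha\to0$.*

*Proof.* By A1, $Y=\ker(Z^TA)$ is a complement of $\ker B$, and the two spaces are $H$-orthogonal. On $\ker B$ the form $H$ equals $\alpha A$, which gives the $z_i$. On $Y$ the form $B^TB$ is positive definite, and $H$ tends to it as $\alpha\to0$. Diagonalizing these two forms simultaneously gives the $a_j$. $\square$

The next lemma contains the main mechanism. It starts from a program whose objective vanishes on the feasible set, and adds a small perturbation that is concave there. Note that every symmetric $H$ comes from a program, by taking $\alpha=1$ and $A=H-B^TB$.

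**Lemma 4.** *Let $H_0$ be symmetric with positive definite diagonal blocks. Let $L_0$ be its block lower triangle and $M_0$ its ADMM matrix. Suppose that the powers of $M_0$ converge and that $H_0Z=B^TF$ for some $F$. Put*

$$E=Z^TL_0Z-\tau^{-1}F^TF.\tag{10}$$

*Let $H_1$ be symmetric with $K:=-Z^TH_1Z\succ0$, and suppose that $K^{-1}E$ is Hurwitz. Then for all small $\varepsilon>0$, the matrix $H_\varepsilon=H_0+\varepsilon H_1$ has positive definite diagonal blocks and is negative definite on $\ker B$, and its ADMM matrix satisfies $\rho(M_\varepsilon)<1$.*

*Proof.* We have $Z^TH_\varepsilon Z=-\varepsilon K$, so only the last claim needs proof. Since the powers of $M_0$ converge, its eigenvalue $1$ is semisimple and all its other eigenvalues lie in the open unit disc.

The columns of $V=\binom ZF$ are a basis of $\ker\mathcal K_0$, which is the right eigenspace for $1$. Since $\mathcal K_0$ is symmetric, the rows of $V^T\mathcal N_0$ are a basis of the left eigenspace. Moreover,

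$$V^T\mathcal N_0V=E,\qquad (M_\varepsilon-I)V=-\varepsilon\,\mathcal N_\varepsilon^{-1}\binom{H_1Z}{0}.$$

Thus the derivative $M'$ of $M_\varepsilon$ at $0$ satisfies $V^T\mathcal N_0M'V=K$. By first-order perturbation theory for a semisimple eigenvalue [17, Chapter II, §2.3], the eigenvalues of $M_\varepsilon$ near $1$ are $1+\varepsilon\mu+o(\varepsilon)$, where $\mu$ runs over the eigenvalues of $E^{-1}K$. Each $\mu$ has negative real part. The other eigenvalues stay inside the disc by continuity. $\square$

In (10), the first term comes from the primal sweep and has symmetric part $\frac12Z^TDZ\succ0$. The second comes from the multiplier and has the opposite sign. Our examples let the second term dominate in some directions while the powers of $M_0$ still converge.

We shall use the Fisher–Fuller theorem [18, 19]: *if all leading principal minors of a real matrix $X$ are positive, there is a positive diagonal matrix $\Lambda$ such that all eigenvalues of $\Lambda X$ are positive.*

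**Lemma 5.** *For each even $\nu\ge2$ there is $\omega_0>0$ such that, for every $\omega>\omega_0$, some symmetric $\widehat H$ of order $\nu+1$ has the following properties:*

- *its diagonal is positive, and it is negative definite on $\mathbf 1^\perp$;*
- *$\max\{x^T\widehat Hx:\mathbf 1^Tx=1\}=\omega$;*
- *ADMM with scalar blocks, $H=\widehat H$, $B=\mathbf 1^T$ and $\tau=1$ converges.*

*Proof.* Let $d=(1,5,1,5,\dots,1)^T\in\mathbb R^{\nu+1}$ and $H_0=\frac12(\mathbf 1d^T+d\mathbf 1^T)$. The diagonal of $H_0$ is $d$. With $r=\mathbf 1^Tx$ and $p=\frac12d^Tx-y$, we have $\partial\mathcal L/\partial x_i=p+d_ir/2$.

After the last coordinate is minimized, $p=-r/2$. The multiplier update changes this to $p=r/2$. The next minimization subtracts $r$ from $x_1$, which makes $r=p=0$. This is a fixed point, so $M_0^3=M_0^2$.

Let $Z$ have the columns $z_i=(-1)^i(e_i-e_{i+1})$, $1\le i\le\nu$. Then $H_0z_i=2\cdot\mathbf 1$, so $F=2\cdot\mathbf 1^T$. The matrix $S=Z^TL_0Z=Z^TR_0Z$ is upper bidiagonal, with $S_{ii}=3$ and $S_{i-1,i}=d_i$. To see this, use $R_0$ for entries on or below the diagonal, and $L_0$ for those above it. Now $E=S-4\cdot\mathbf 1\mathbf 1^T$.

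The system $S^Tw=\mathbf 1$ reads $3w_i+d_iw_{i-1}=1$ with $w_0=0$. With $q=5/9$, its solution is

$$w_{2i}=\tfrac12(q^i-1),\qquad w_{2i+1}=\tfrac12-\tfrac16q^i .$$

The $j$th leading principal minor of $E$ is $3^j\big(1-4\sum_{i\le j}w_i\big)$. The factor in parentheses equals $q^i>0$ for $j=2i$, and $3q^i-2<0$ for $j=2i-1$. Hence all leading principal minors of $-E$ are positive. The Fisher–Fuller theorem gives a diagonal $K\succ0$ with $K^{-1}E$ Hurwitz.

Choose a symmetric $H_1$ with $Z^TH_1Z=-K$. By Lemma 4, $H_\varepsilon$ has the first and third properties for all small $\varepsilon>0$. The maximum of $x^TH_\varepsilon x$ on $\{\mathbf 1^Tx=1\}$ is continuous in $\varepsilon>0$. It tends to infinity as $\varepsilon\to0$, because $x^TH_0x=d^Tx$ is unbounded above on that hyperplane. It therefore takes every sufficiently large value. $\square$

We now prove the theorems.

### Proof of Theorem 1

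A change of variables $x=T\hat x$ replaces $H,L,B$ by $T^THT$, $T^TLT$, $BT$. It preserves the descent property and the spectrum of $M$.

**(a)** Take $\alpha$ so small that $\tau\sigma_j<2$ for all $j$ in Lemma 3. If $\nu=0$, take $L=H\succ0$. The eigenvalues of $M$ are then $0$ and $1-\tau\sigma_j$.

If $\nu>0$, replace $a_1,z_1$ by

$$a_1\cosh\delta+z_1\sinh\delta,\qquad a_1\sinh\delta+z_1\cosh\delta$$

for a small $\delta>0$. In the new basis write $x=(\xi,w)$, where $w\in\mathbb R^\nu$ holds the negative coordinates. Then $H=\operatorname{diag}(I,-I)$ and $B=(B_+,B_-)$, where

$$B_-w=w_1\sinh\delta\;Ba_1,\qquad \Sigma:=B_+B_+^T-B_-B_-^T=\sum_jBa_j(Ba_j)^T\succ0,\qquad\tau\|B_+\|^2<2 .$$

Let $Uw=(w_2,\dots,w_\nu,-w_1)$. This map is orthogonal and $U^\nu=-I$, so $I-U$ is nonsingular. Put $L=\operatorname{diag}\big(I,-(I-U)^{-1}\big)$. Since $(I-U)^{-1}+(I-U^T)^{-1}=I$, we have $D=\operatorname{diag}(I,0)$. The primal step is

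$$\xi^+=B_+^Ty,\qquad w^++B_-^Ty=U(w+B_-^Ty).$$

It preserves the positive definite form

$$\Psi(w,y)=\tfrac12\|w+B_-^Ty\|^2+\tfrac12y^T\Sigma y .$$

We have $\nabla_y\Psi(w^+,y)=Bx^+$ and $\nabla^2_{yy}\Psi=B_+B_+^T$. The multiplier update is thus a gradient step on $\Psi$, and

$$\Psi(w^+,y^+)\le\Psi(w,y)-\tau\big(1-\tfrac\tau2\|B_+\|^2\big)\|Bx^+\|^2 .$$

Suppose that $M$ has an eigenvector with eigenvalue $|\lambda|\ge1$. Adding this inequality for its real and imaginary parts gives $Bx^+=0$, and so $y^+=y$. By A1, $\lambda\ne1$, and hence $y=0$. It follows that $\xi=0$, $Uw=\lambda w$ and $w_1=0$. The last two relations force $w=0$, a contradiction.

So $\rho(M)<1$. Adding a small positive multiple of $I$ to $L$ and $R$ keeps $\rho(M)<1$ and makes $D\succ0$.

**(b)** Since $P_1(1)=P_0(1)$, Lemma 1 gives

$$\det L\,\det(I-M)=\tau^m\det(BB^T)\det(\alpha Z^TAZ).$$

The right side has sign $(-1)^\nu$. Under the hypothesis, $\det(\lambda I-M)$ is therefore negative at $\lambda=1$. It is positive for large $\lambda$, so it has a root greater than one.

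**(c)** Choose $\alpha_0$ so that Lemma 3 applies with all $\sigma_j<2$. If $\nu=0$, the basis of that lemma gives $L=H$, and $\eta=1$ works.

If $\nu\ge2$, put $\eta=\min\{1,1/(2\omega_0)\}$. For $\tau<\eta$, take $\widehat H$ from Lemma 5 with $\omega=1/(\tau\sigma_1)>\omega_0$. Let $\hat a$ attain the maximum in that lemma. It is $\widehat H$-orthogonal to $\mathbf 1^\perp$. Define $T:\mathbb R^{\nu+1}\to\mathbb R^n$ by $T\hat a=\sqrt\omega\,a_1$, and by sending a $(-\widehat H)$-orthonormal basis of $\mathbf 1^\perp$ to $z_1,\dots,z_\nu$. Then

$$T^THT=\widehat H,\qquad BT=\sqrt\omega\,Ba_1\mathbf 1^T .$$

Use as a basis the columns of $T$, followed by the $a_j$ with $j\ge2$ and the $z_i$ with $i>\nu$. By the orthogonality relations of Lemma 3, ADMM decouples.

- The first $\nu+1$ coordinates and $\hat y=\sqrt\omega\,(Ba_1)^Ty$ follow the convergent iteration of Lemma 5, because $\tau\omega\sigma_1=1$.
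- For $j\geq 2$, the coordinate of $a_j$ and $(Ba_j)^Ty$ contribute the eigenvalues $0$ and $1-\tau\sigma_j\in(-1,1)$.
- The remaining coordinates contribute the eigenvalue $0$.

Hence $\rho(M)<1$. $\square$

### Proof of Theorem 2

Put $a=9/10$, and let $y,p_2,p_3$ be the multipliers. For $\varepsilon=0$, write $\Delta_i=x_i^+-x_i$. The iteration satisfies

$$x_1^+=y-x_2-x_3,\qquad\Delta_2=-at_2^+,\qquad\Delta_2+\Delta_3=-at_3^+,$$

$$t_i^++ax_i^+=p_i,\qquad p_i^+=ax_i^+\quad(i=2,3),\qquad y^+=at_3^+ .$$

After one iteration, $p_i=ax_i$. In the second, $t_i^+=-a\Delta_i$, which forces $\Delta_2=\Delta_3=0$ and $t_2^+=t_3^+=y^+=0$. The third iteration reaches a fixed point. So the powers of $M_0$ converge. The diagonal blocks of $H_0$ are positive definite because $a<1$.

Parametrize the feasible set by $(x_2,x_3)$. Then $F^TF=a^2I$ and $Z^TL_0Z=\left(\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right)$, so the matrices in Lemma 4 are

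$$E_*=\begin{pmatrix}0.19&0\\1&0.19\end{pmatrix},\qquad K_*=\begin{pmatrix}2&1\\1&2\end{pmatrix}.\tag{11}$$

The matrix $K_*^{-1}E_*$ has trace $(4\cdot0.19-1)/3<0$ and positive determinant. It is Hurwitz, and Lemma 4 applies. $\square$

### Proof of Theorem 3

**Reduction.** Identify $\mathbb R^{2\ell}$ with $\mathbb C^\ell$, so that $J$ is multiplication by $i$ and $\langle u,v\rangle=\operatorname{Re}u^*v$. Let $y,p$ be the two multipliers. For $\varepsilon_0<1$ the subproblems are strongly convex, and ADMM is

$$\begin{gathered}u^++\nabla h(u^+)=(1-\tfrac i2)v-t+y,\qquad v^+=(1+\tfrac i2)u^+-y,\qquad 11t^+=p-u^+,\\ y^+=\tfrac i2u^+,\qquad p^+=u^++10t^+ .\end{gathered}\tag{12}$$

For $k\ge1$ define $\delta^k$ by $v^k=u^k+\frac i2\delta^k$. Put $g^k=\nabla h(u^k)$ and $\kappa=\frac14+\frac i2$. Then, for $k\geq 1$,

$$u^{k+1}=u^k+\delta^{k+1},\qquad\delta^{k+1}=\kappa\delta^k-t^k-g^{k+1},\qquad11t^{k+1}=10t^k-\delta^{k+1}.\tag{13}$$

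If the gradient were constant, (13) would have the steady motion $\delta=-t=g/\kappa$. This points uphill, because $\operatorname{Re}\kappa>0$. The deviation $w^k=(\delta^k-g^k/\kappa,\ t^k+g^k/\kappa)$ satisfies

$$w^{k+1}=G\left(w^k-\frac1\kappa\binom{g^{k+1}-g^k}{g^k-g^{k+1}}\right),\qquad G=\begin{pmatrix}\kappa&-1\\-\kappa/11&1\end{pmatrix}.\tag{14}$$

The characteristic polynomial of $G$ is $\lambda^2-c_1\lambda+c_0$, with $c_1=1+\kappa$ and $c_0=10\kappa/11$. The Schur–Cohn test gives $\rho(G)<1$, since

$$|c_1-\bar c_1c_0|=\frac{\sqrt{4241}}{88}<\frac{359}{484}=1-|c_0|^2 .$$

**An increasing merit function.** Choose an inner product norm $\|\cdot\|_*\ge\|\cdot\|$ on $\mathbb C^2$ in which $G$ has norm $r<1$. Extend it to $(\mathbb C^2)^\ell$ by summing squares. By (14),

$$\|w^{k+1}\|_*\le r\|w^k\|_*+C\varepsilon_0\|\delta^{k+1}\|$$

with an absolute constant $C$. By convexity of the square,

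$$\|w^{k+1}\|_*^2\le r\|w^k\|_*^2+\frac{C^2\varepsilon_0^2}{1-r}\|\delta^{k+1}\|^2 .$$

Also $\|g^{k+1}-\kappa\delta^{k+1}\|\le|\kappa|\,\|w^{k+1}\|_*$ and $|\kappa|^2=5/16$. Therefore

$$h(u^{k+1})-h(u^k)\ge\langle g^{k+1},\delta^{k+1}\rangle-\tfrac{\varepsilon_0}2\|\delta^{k+1}\|^2\ge\big(\tfrac18-\tfrac{\varepsilon_0}2\big)\|\delta^{k+1}\|^2-\tfrac58\|w^{k+1}\|_*^2 .$$

Put $\Phi_k=h(u^k)-\frac r{1-r}\|w^k\|_*^2$. For a sufficiently small absolute $\varepsilon_0$, the last two inequalities give

$$\Phi_{k+1}-\Phi_k\ge\tfrac1{16}\big(\|\delta^{k+1}\|^2+\|w^{k+1}\|_*^2\big).\tag{15}$$

**Convergence.** Suppose that $\|u^k\|\not\to\infty$. Then $h(u^k)$ is bounded along a subsequence, so the increasing sequence $\Phi_k$ is bounded. By (15), $\delta^k\to0$ and $w^k\to0$, and hence $g^k\to0$ and $t^k\to0$. All cluster points of $u^k$ are critical, and therefore isolated. Since there is a cluster point and the steps tend to zero, $u^k$ converges.

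If $h$ has bounded superlevel sets, then $h(u^k)\ge\Phi_1$ bounds $u^k$. If $h$ is periodic, then $\Phi_k$ is bounded, so again $\delta^k,g^k\to0$. By compactness of the torus, the distance from $u^k$ to the critical set tends to zero. That set is uniformly discrete, so $u^k$ converges.

**The limit.** The recursion (13) defines a $C^1$ diffeomorphism $\mathcal T$ of the space of triples $(u,\delta,t)$. Indeed, $I+\nabla h$ is a diffeomorphism, and (13) can be solved backwards for $u^k$, $t^k$, $\delta^k$ in that order. The fixed points are $(\bar u,0,0)$ with $\bar u$ critical.

The derivative $T$ at such a point is the recursion (13) for $\bar h(u)=\frac12u^T\nabla^2h(\bar u)u$. For this recursion $\Phi$ is a quadratic form. The right side of (15) is a positive definite form of the state, because $\nabla^2h(\bar u)$ and $T$ are nonsingular. Hence $T$ has no eigenvalue on the unit circle.

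If $\bar u$ is a local maximizer, then $\Phi$ is negative definite. So $\rho(T)<1$, and convergence to $\bar u$ is R-linear.

Otherwise there is a state with $w=0$ and $\Phi=\bar h(u)>0$. By (15) its orbit under $T$ does not tend to zero, so $T$ has an eigenvalue outside the unit circle. By the stable manifold theorem [20], the points attracted to this fixed point form a countable union of $C^1$ manifolds of positive codimension. There are countably many critical points, so the union of these sets has measure zero.

Finally, for fixed $u^0$ and $t^0$, (12) shows that $(v^0,y^0,p^0)\mapsto(u^1,\delta^1,t^1)$ is a $C^1$ diffeomorphism. By Fubini's theorem, the exceptional initial points have measure zero. $\square$

### Proof of Theorem 4

**(a)** We claim that $P_\vartheta(\zeta)$ is nonsingular for $|\zeta|=1$ and $0\le\vartheta\le1$. For $\zeta=1$ this follows from A1. Let $s\ne0$, and suppose that

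$$(\alpha A+sR)u=-\pi B^Tw,\qquad Bu=\vartheta sw .\tag{16}$$

Multiply the first equation by $\bar su^*$ and take real parts. On the circle, $\operatorname{Re}s=|s|^2/2$ and $\bar s^2\pi=|s|^2(\bar s-\tau)$. After division by $|s|^2/2$ we obtain

$$u^*Du-\|Bu\|^2=\vartheta(2\tau-|s|^2)\|w\|^2 .$$

Thus

$$u^*Du=\big(2\vartheta\tau-\vartheta(1-\vartheta)|s|^2\big)\|w\|^2\le2\tau\|w\|^2 .\tag{17}$$

On the other hand, $\pi=1-(1-\tau)\zeta$ satisfies

$$|\pi|\ge\min\{\tau,2-\tau\},\qquad|\pi|^2=\tau^2+(1-\tau)|s|^2\ge(1-\tau/2)^2|s|^2 .$$

Applying $W$ to the first equation in (16) therefore gives $2\tau\|w\|^2\le\Theta^2\,u^*Du$. With (17) and $\Theta<1$, this forces $u=0$ and $w=0$, which proves the claim.

By the argument principle, $\det P_1$ and $\det P_0$ have equally many zeros in the open unit disc. By (7), the zeros of $\det P_1$ there are the reciprocals of the eigenvalues of $M$ outside the circle. The factor $\pi$ has no zero in the disc. So (8) and Lemma 2, applied to $\alpha Z^TAZ$ and $Z^TRZ$, show that $\det P_0$ has exactly $\nu$ zeros there.

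**(b)** Let $x=(u,v)\in\mathbb R^2\times\mathbb R^2$ and

$$B=(I,-I),\qquad Z=\binom II,\qquad W=(0,-I).$$

Let $a>\tau$ solve $(a-\tau)(a/\tau+\frac12)=1$, and put $d=a(a-\tau)/\tau>0$. Then

$$d+a=a^2/\tau,\qquad1-d=(a-\tau)/2 .\tag{18}$$

For $F\in\mathbb R^{2\times2}$ near $aI$, set

$$X=dI+F^T,\qquad D_1=dI+F+F^T,\qquad H_0=\begin{pmatrix}D_1&-X\\-X^T&dI\end{pmatrix}.$$

Then $H_0Z=B^TF$ and $E=X-F^TF/\tau$. Every two-block Gauss–Seidel splitting has $WR=0$. At $F=aI$, with $A=H_0-B^TB$, (18) gives

$$\|WAD^{-1/2}\|^2=\frac{(d+a-1)^2}{d+2a}+\frac{(1-d)^2}{d}=\frac{\tau(a+\tau)}{4a}+\frac{\tau(a-\tau)}{4a}=\frac\tau2 .$$

So $\Theta=1$ at this point.

With $p=y-Fv$, the iteration for $H_0$ is

$$u^+=v+D_1^{-1}p,\qquad v^+=v-\tfrac1dF^TD_1^{-1}p,\qquad p^+=\Big(I-\tfrac\tau d\big(X-FF^T/\tau\big)D_1^{-1}\Big)p .$$

Take $F=aI+\delta\Gamma$. By (18), both $E$ and $X-FF^T/\tau$ equal

$$\delta\Big(\Gamma^T-\frac a\tau(\Gamma+\Gamma^T)\Big)+O(\delta^2).$$

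The linear map of $\Gamma$ in parentheses is multiplication by $-1$ on skew matrices and by $1-2a/\tau\ne0$ on symmetric ones. We can therefore choose $\Gamma$ so that its value is the matrix $E_*$ in (11).

The eigenvalues of $E_*$ are positive. So for small $\delta>0$ the variable $p$ decays geometrically, and the powers of $M_0$ converge. Also $K_*^{-1}E=\delta(K_*^{-1}E_*+O(\delta))$ is Hurwitz. Lemma 4, with $Z^TH_1Z=-K_*$, gives convergence to the maximizer for all small $\varepsilon>0$. By continuity, $\Theta<\theta$ if first $\delta$ and then $\varepsilon$ are taken small enough. $\square$

## 5 Remarks

The quadratic examples survive small changes in the data and parameters, because $\rho(M)<1$ is an open condition. Unboundedness of the objective is not the cause either. Add $\delta$ times the sum of the fourth powers of all variables to (2), or to the program of Theorem 2. The objective becomes coercive, the subproblems stay strongly convex, and the linearization at the origin is unchanged. The origin remains an attracting strict local maximizer. By scaling, its basin contains a ball of radius proportional to $\delta^{-1/2}$.

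There are two ways to exclude attracting non-minimizers in (1) under A1. One is to choose the parameters so that $\Theta<1$. The other is to follow each forward sweep by a backward sweep, which makes $L\succ0$ and brings Proposition 2 into force. Observed linear convergence, even from every initial point, does not certify a minimizer.

The constructions have limits. In Theorem 3 the coupling terms are comparable in size to the penalty, as Theorem 4 says they must be. In Theorem 1(c) with $\nu>0$, the basis has to depend on $\tau$. Indeed, for a fixed descent splitting of a nonsingular indefinite $H$, Lemma 2 gives $\rho(L^{-1}R)>1$, so (3) is unstable for all small $\tau$. We have not determined which programs of even index admit a convergent basis with $\tau=1$, nor whether random update orders can be attracted to a maximizer.

## References

[1] Y. Zhang. Convergence of a class of stationary iterative methods for saddle point problems. Technical report, Rice University, August 2010.

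[2] M. Benzi, G. H. Golub and J. Liesen. Numerical solution of saddle point problems. *Acta Numerica* 14, pp. 1–137 (2005).

[3] R. Glowinski and A. Marrocco. Sur l'approximation, par éléments finis d'ordre un, et la résolution, par pénalisation-dualité, d'une classe de problèmes de Dirichlet non linéaires. *RAIRO* R-2, pp. 41–76 (1975).

[4] D. Gabay and B. Mercier. A dual algorithm for the solution of nonlinear variational problems via finite element approximation. *Comput. Math. Appl.* 2, pp. 17–40 (1976).

[5] E. Reich. On the convergence of the classical iterative method of solving linear simultaneous equations. *Ann. Math. Statist.* 20, pp. 448–451 (1949).

[6] A. M. Ostrowski. On the linear iteration procedures for symmetric matrices. *Rend. Mat. Appl.* 14, pp. 140–163 (1954).

[7] J. M. Ortega and R. J. Plemmons. Extensions of the Ostrowski–Reich theorem for SOR iterations. *Linear Algebra Appl.* 28, pp. 177–191 (1979).

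[8] C. Chen, M. Li, X. Liu and Y. Ye. Extended ADMM and BCD for nonseparable convex minimization models with quadratic coupling terms: convergence analysis and insights. *Math. Program.* 173, pp. 37–77 (2019).

[9] C. Chen, B. He, Y. Ye and X. Yuan. The direct extension of ADMM for multi-block convex minimization problems is not necessarily convergent. *Math. Program.* 155, pp. 57–79 (2016).

[10] M. Hong, Z.-Q. Luo and M. Razaviyayn. Convergence analysis of alternating direction method of multipliers for a family of nonconvex problems. *SIAM J. Optim.* 26, pp. 337–364 (2016).

[11] Y. Wang, W. Yin and J. Zeng. Global convergence of ADMM in nonconvex nonsmooth optimization. *J. Sci. Comput.* 78, pp. 29–63 (2019).

[12] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan and B. Recht. First-order methods almost always avoid strict saddle points. *Math. Program.* 176, pp. 311–337 (2019).

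[13] M. Hong, J. D. Lee and M. Razaviyayn. Gradient primal-dual algorithm converges to second-order stationary solutions for nonconvex distributed optimization. arXiv:1802.08941 (2018).

[14] S. Li, Z. Zhu and Q. Li. Second-order KKT guarantees for Bregman ADMM in nonconvex and non-Lipschitz optimization. arXiv:2606.28307 (2026).

[15] C. Daskalakis and I. Panageas. The limit points of (optimistic) gradient descent in min-max optimization. *Advances in Neural Information Processing Systems* 31 (2018).

[16] R. Krechetnikov and J. E. Marsden. Dissipation-induced instabilities in finite dimensions. *Rev. Mod. Phys.* 79, pp. 519–553 (2007).

[17] T. Kato. *Perturbation Theory for Linear Operators*. Second edition, Springer, 1976.

[18] M. E. Fisher and A. T. Fuller. On the stabilization of matrices and the convergence of linear iterative processes. *Proc. Cambridge Philos. Soc.* 54, pp. 417–425 (1958).

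[19] C. S. Ballantine. Stabilization by a diagonal matrix. *Proc. Amer. Math. Soc.* 25, pp. 728–734 (1970).

[20] M. Shub. *Global Stability of Dynamical Systems*. Springer, 1987.
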